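# ANTITHETIC VARIATES VERSUS LATIN HYPERCUBE SAMPLING IN STOCHASTIC ACTIVITY NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We compare the asymptotic variances of antithetic variates (AV) and Latin hypercube sampling (LHS) in activity networks whose durations are independent and generated by inversion. LHS dominates AV for all duration distributions and all square-integrable, convex, nondecreasing costs of the completion time if and only if the network is series-parallel. In every other network, AV can have zero variance while LHS does not. We also consider the probability of on-time completion in an arbitrary network, assuming that each duration is a convex function of its normal score, as normal, exponential, and lognormal durations are. Then AV removes at most twice as much variance as LHS. The best constant lies between $\pi/2$ and $2$, and it equals $\pi/2$ for deadlines below the completion time at median durations.

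## 1 INTRODUCTION

Avramidis and Wilson (1993) tested six estimators on a stochastic activity network. Under mild conditions, they showed that conditional expectation combined with LHS asymptotically dominates four of the other five. The exception was AV, for which they saw no general comparison; see also Avramidis and Wilson (1996). We ask for which networks and duration distributions such a comparison exists.

Sullivan, Hayya, and Schaul (1982) and Grant (1983) proved that AV improves on direct simulation of activity networks. Freimer, Linderoth, and Thomas (2012) compared AV with LHS analytically for the newsvendor problem and numerically for larger stochastic programs. We know of no earlier theorem comparing the two methods on general classes of networks. Our main results are an exact structural criterion for expected costs (Propositions 1 and 2) and a comparison for probabilities that does not depend on the size of the network (Propositions 4 and 5).

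Section 2 fixes notation and states the known results that we use. Section 3 treats arbitrary durations, and Section 4 treats arbitrary networks. Section 5 returns to the estimators and the experiment of Avramidis and Wilson, and Section 6 lists open questions. The proofs are in the Appendix.

## 2 NOTATION AND BACKGROUND

A *network* is a finite acyclic directed multigraph with one source and one sink. Its $d$ arcs are activities with real-valued durations $V_j=F_j^{-1}(U_j)$, where $\mathbf U=(U_1,\dots,U_d)$ consists of independent random numbers. The *completion time* $T$ is the length of the longest source-to-sink path.

We estimate the mean $\theta$ of a response $Y=y(\mathbf U)$ with finite variance $\sigma_Y^2$. A *cost response* is $Y=c(T)$, where $c$ is convex and nondecreasing; examples are $T$ and the tardiness $(T-t)^+$. An *on-time response* is $Y=1_{\{T\le t\}}$.

EXAMPLE 1. The *bridge*, which is the running example of Avramidis and Wilson (1993), has arcs $(1,2)$, $(2,4)$, $(2,3)$, $(1,3)$, $(3,4)$, in that order. Thus

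$$T=\max\{V_1+V_2,\;V_1+V_3+V_5,\;V_4+V_5\}.$$

Let $V_2=V_4=1$ and $V_3=0$, let $V_1$ and $V_5$ be uniform on $\{0,2,3\}$, and take $Y=T+(T-5)^+$. ∎

### 2.1 Correlation Induction

A pair $(A,B)$ is negatively quadrant dependent (n.q.d.) if $\Pr\{A\le a,B\le b\}\le\Pr\{A\le a\}\Pr\{B\le b\}$ for all $a,b$ (Lehmann 1966). Following Avramidis and Wilson, let $\mathcal G$ consist of the $k$-variate distributions, $k\ge2$, with uniform marginals and identical n.q.d. bivariate marginals.

Given $G\in\mathcal G$ and $L\subseteq\{1,\dots,d\}$, we make $n$ runs in independent blocks of $k$. Within a block, the $k$ values of the $j$th random number have distribution $G$ if $j\in L$ and are independent otherwise. Different inputs are sampled independently. The sample mean $\hat\theta_{\rm CI}$ satisfies

$$\sigma^2_{\rm CI}\equiv n\operatorname{Var}(\hat\theta_{\rm CI})=\sigma_Y^2+(k-1)\operatorname{Cov}(Y,Y'),\tag{1}$$

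where $Y$ and $Y'$ come from two runs in one block. For AV this becomes

$$\sigma^2_{\rm AV}=\sigma_Y^2-S_{\rm AV},\qquad S_{\rm AV}\equiv-\operatorname{Cov}[y(\mathbf U),y(\mathbf 1-\mathbf U)].$$

Let $y_j(U_j)\equiv E[Y\mid U_j]$, and let $\hat\theta_{\rm LH}$ be the mean of one Latin hypercube sample of size $n$.

RESULT 1 (Stein 1987). *As $n\to\infty$,*

$$n\operatorname{Var}(\hat\theta_{\rm LH})\to\sigma^2_{\rm LH}\equiv\sigma_Y^2-S_{\rm LH},\qquad S_{\rm LH}\equiv\sum_{j=1}^d\operatorname{Var}[y_j(U_j)].$$

We call $S_{\rm AV}$ and $S_{\rm LH}$ the *savings* of the two methods. One estimator *dominates* another if its limit of $n$ times the variance is no larger.

EXAMPLE 1 (CONTINUED). With rows indexed by $V_1$ and columns by $V_5$, the values of $Y-4$ are

$$\begin{pmatrix}-3&-1&0\\-1&0&1\\0&1&3\end{pmatrix}.$$

The antithetic run reverses both indices, so $Y+Y'=8$ and $\sigma^2_{\rm AV}=0$. The row and column means are $-4/3,\,0,\,4/3$. Hence $\sigma^2_{\rm LH}=22/9-64/27=2/27$. ∎

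### 2.2 Series-Parallel Networks

A network is *series-parallel* if it can be built from single arcs by repeatedly joining two networks in series or in parallel.

RESULT 2 (Duffin 1965; Valdes, Tarjan, and Lawler 1982). *A network that is not series-parallel contains a subdivision of the bridge: four distinct nodes joined, in the pattern of Example 1, by five internally disjoint directed paths.*

### 2.3 Normal Scores

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The normal scores $X_j=\Phi^{-1}(U_j)$ form a standard normal vector $\mathbf X$, and the antithetic run uses $-\mathbf X$. Write $Y=f(\mathbf X)$. Since $E[X_jY]=\operatorname{Cov}[X_j,y_j(U_j)]$, the Cauchy–Schwarz inequality gives

$$\|E[\mathbf Xf(\mathbf X)]\|^2\le S_{\rm LH}.\tag{2}$$

RESULT 3 (Hu 1997). *If $g_1$ and $g_2$ are convex and square integrable, then*

$$\operatorname{Cov}[g_1(\mathbf X),g_2(\mathbf X)]\ge E[\mathbf Xg_1(\mathbf X)]\cdot E[\mathbf Xg_2(\mathbf X)].$$

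The next result extends the Gaussian correlation inequality of Royen (2014). It is due to Nakamura and Tsuji (2025), and we use the form in Corollary 2 of Courtade (2026).

RESULT 4. *Let $g_1$ and $g_2$ be nonnegative, upper semicontinuous, and log-concave, with $0<E[g_i(\mathbf X)]<\infty$ and $E[\mathbf Xg_i(\mathbf X)]=\mathbf 0$. Then*

$$E[g_1(\mathbf X)g_2(\mathbf X)]\ge E[g_1(\mathbf X)]\,E[g_2(\mathbf X)].$$

## 3 COMPARISONS FOR ARBITRARY DURATIONS

A *mixed difference* of $y$ in coordinates $i\ne j$ is

$$y(u_i^+,u_j^+)-y(u_i^+,u_j^-)-y(u_i^-,u_j^+)+y(u_i^-,u_j^-),$$

where $u_i^-<u_i^+$, $u_j^-<u_j^+$, and the other arguments are held fixed. We call $y$ *pairwise signed* if, for each pair $i\ne j$, these differences are all nonnegative or all nonpositive. The sign may depend on the pair but not on the values of any arguments.

PROPOSITION 1. *Every cost response of a series-parallel network is pairwise signed, whatever the duration distributions. For any pairwise signed response,*

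$$\sigma^2_{\rm CI}\ge\sigma^2_{\rm LH}\quad\text{for all }G\in\mathcal G\text{ and all }L.$$

*In particular, LHS dominates AV.*

Subtracting a fixed separable control $\sum_j\phi_j(V_j)$ of finite variance changes neither the mixed differences nor $\sigma^2_{\rm LH}$. For these responses, therefore, no combination of a scheme from $\mathcal G$ with such a control improves on the asymptotic variance of LHS.

PROPOSITION 2. *If a network is not series-parallel, then there are nonnegative durations and a cost response $Y=T+(T-t)^+$ for which*

$$\sigma^2_{\rm AV}=0<\sigma^2_{\rm LH}.$$

*Two of the durations take three values each, and the rest are deterministic.*

Thus LHS dominates AV for all durations and all cost responses exactly when the network is series-parallel. In any other network there is not even a general bound $\sigma^2_{\rm LH}\le C\sigma^2_{\rm AV}$.

The sign pattern in Proposition 1 is the longest-path version of the substitutes and complements of network flow theory (Gale and Politof 1981). The covariance inequality behind it, Lemma 1 in the Appendix, is a negative-dependence counterpart of Corollary 1.5 of Bonnefont, Hillion, and Saumard (2023), who evaluate two functions at the same input. Embedding a bridge to prove a converse is familiar from work on Braess's paradox (Milchtaich 2006).

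## 4 COMPARISONS FOR ARBITRARY NETWORKS

We now allow any network and restrict the distributions:

$$q_j(x)\equiv F_j^{-1}[\Phi(x)]\text{ is convex for every }j.\tag{3}$$

In the ordering of van Zwet (1964), each duration is at least as right-skewed as a normal variate. Condition (3) holds for constant, normal, and lognormal durations. It holds for exponential durations because $-\ln\Phi(-x)$ is convex, and Section 5 verifies it for left-truncated normal durations. It excludes nondegenerate bounded distributions.

### 4.1 Cost Responses

Under (3), $T$ is a convex nondecreasing function of $\mathbf X$, and so is every cost response. Applying Hu's inequality to $f(\mathbf x)$ and $f(-\mathbf x)$, and then using (2), gives the following at once.

PROPOSITION 3. *Under (3), LHS dominates AV for every cost response of every network.*

### 4.2 On-Time Responses

An on-time response is log-concave under (3), but it is generally not convex, and dominance fails.

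EXAMPLE 2. Take $M$ identically distributed normal activities in series, and let $X$ be their standardized sum. If $Y=g(X)$ has orthonormal Hermite coefficients $g_r$, then

$$S_{\rm LH}=\sum_{r\ge1}g_r^2M^{1-r}\to\{E[Xg(X)]\}^2\quad\text{as }M\to\infty.\tag{4}$$

For $Y=1_{\{X\le a\}}$ with $a<0$, we have $S_{\rm AV}=\Phi(a)^2$ and $S_{\rm LH}\to\varphi(a)^2$. The limiting ratio $S_{\rm AV}/S_{\rm LH}$ tends to $\pi/2$ as $a\uparrow0$. ∎

The following inequality limits how much larger this ratio can be.

PROPOSITION 4. *Let $f:\mathbb R^d\to[0,1]$ be upper semicontinuous, log-concave, and nonincreasing in each coordinate. Suppose that $\theta=E[f(\mathbf X)]>0$, and put $m=\|E[\mathbf Xf(\mathbf X)]\|/\theta$. Then*

$$E[f(\mathbf X)f(-\mathbf X)]\ge\theta^2(1-2m^2).\tag{5}$$

*Moreover, the left side is positive whenever $m<\sqrt{2/\pi}$.*

A half-space through the origin shows that the threshold $\sqrt{2/\pi}$ is exact.

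PROPOSITION 5. *Under (3), the following hold for every on-time response of every network.*

*(a) $S_{\rm AV}\le2S_{\rm LH}$.*

*(b) If $t$ is less than the completion time with every duration at its median, then $S_{\rm AV}\le(\pi/2)S_{\rm LH}$.*

*(c) If $\theta\ge0.95$, then $S_{\rm AV}\le1.15\,S_{\rm LH}$. As $\theta\to1$, the constant can be taken to be $1+o(1)$, uniformly over networks and distributions satisfying (3).*

By Example 2, the constant in (b) is best possible, and the best constant in (a) is at least $\pi/2$. We have not determined its exact value.

### 4.3 The Need for a Distributional Assumption

Neither Proposition 3 nor Proposition 5(a) holds without (3). To show this, we build the tribes function of Ben-Or and Linial (1985) as a subnetwork.

EXAMPLE 3. Place $N=\lceil2^w\ln2\rceil$ chains of $w$ activities in parallel. Each duration is $0$ or $1$ with probability $1/2$. Add one more parallel activity of fixed duration $w-1$. The completion time is $w-1+B$, where $B$ indicates that some chain consists entirely of ones. If $B'$ is the antithetic value, then as $w\to\infty$,

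$$\Pr\{B=0\}=(1-2^{-w})^N\to\tfrac12,\qquad \Pr\{B=B'=0\}=(1-2^{1-w})^N\to\tfrac14.$$

Thus $(B,B')$ converges to a pair of independent fair bits.

Consider a bounded response $g(B,\cdot)$ that also depends on other inputs. One activity of the subnetwork affects $B$ with probability at most $2^{1-w}$, so the whole subnetwork contributes $O(wN4^{-w})\to0$ to $S_{\rm LH}$. Both savings therefore converge to those of $\bar g=[g(0,\cdot)+g(1,\cdot)]/2$.

(i) Multiply the durations by $5$, and put the subnetwork in parallel with the bridge of Example 1 preceded by a fixed delay $5(w-1)$. Up to a constant, the completion time is $\max\{T,5B\}$, where $T$ refers to the bridge. Here $\bar g=[T+(T-5)^++5]/2$, so $S_{\rm AV}-S_{\rm LH}\to1/54$. Hence AV can beat LHS even for the mean completion time.

(ii) Multiply the durations by $2a>0$, and put the subnetwork in series with that of Example 2, scaled to variance one. For a suitable deadline, $Y=1_{\{X+2aB\le a\}}$, and $\bar g=(1_{\{X\le a\}}+1_{\{X\le-a\}})/2$. Since $\bar g-1/2$ is odd, its antithetic savings equal its variance, $\Phi(-a)/2$. By (4), its LHS savings tend to $\varphi(a)^2$. The ratio is unbounded as $a\to\infty$, although the network is series-parallel. ∎

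## 5 AN APPLICATION

The conditional-expectation (CE) estimator replaces $Y$ by $Z=E[Y\mid V_j:j\in J]$. Avramidis and Wilson take $J$ to be the complement of a uniformly directed cutset. We allow any $J$.

PROPOSITION 6. *Propositions 1, 3, 5(a), and 5(c) remain valid when a cost or on-time response $Y$ is replaced by $Z$. For a cost response, CE combined with LHS dominates both AV and CE combined with AV, provided that the network is series-parallel or (3) holds.*

Their experiment used exponential durations and normal durations truncated below zero. For a standardized left-truncated normal variate, $\Phi[-q(x)]=p\,\Phi(-x)$ for some $p\in(0,1)$, so $q(x)\ge x$. Let

$$R(x)=\Phi(-x)/\varphi(x)=\int_0^\infty e^{-xs-s^2/2}\,ds.$$

This function is convex, so $xR(x)=1+R'(x)$ is increasing. Differentiation gives

$$q'=\frac{R(q)}{R(x)},\qquad \frac{q''}{q'}=qq'-x=\frac{qR(q)-xR(x)}{R(x)}\ge0.$$

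Their test problem therefore satisfies (3). For its mean completion time and expected tardiness, Proposition 6 supplies the missing comparison with AV.

For the probabilities that they estimated, Proposition 5 applies. If LHS has asymptotic variance ratio $\rho=\sigma_Y^2/\sigma^2_{\rm LH}<2$, then the ratio for AV is at most $\rho/(2-\rho)$. For example, their estimate $\rho=1.2$ at $t=30$ corresponds to a ceiling of $1.5$, and they observed $1.0$ for AV.

## 6 CONCLUSIONS AND RECOMMENDATIONS

For cost responses with independent durations generated by inversion, LHS is asymptotically at least as good as AV if the network is series-parallel or the durations satisfy (3). For on-time probabilities under (3), AV can be better, but its savings are at most twice those of LHS.

Two questions remain open. The first is whether $\pi/2$ can replace $2$ in (5), as we conjecture. The second is which networks guarantee dominance for all distributions when the response is $T$ itself. Example 3 shows that not all networks do.

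## APPENDIX: PROOFS

### A.1 Proof of Proposition 1

Fix two activities $i\ne j$ of a series-parallel network, and fix all other durations. In a fixed construction of the network, consider the step that first joins $i$ and $j$. It combines two subnetworks whose completion times $A(u_i)$ and $B(u_j)$ are nondecreasing. Each later step adds a constant or takes a maximum with a constant.

Hence $Y=\psi(A+B)$ or $Y=\psi(\max\{A,B\})$, with $\psi$ convex and nondecreasing. The first form has nonnegative mixed differences. The second equals $\max\{\psi(A),\psi(B)\}$ and has nonpositive ones. Which form occurs depends only on the network, so $y$ is pairwise signed.

LEMMA 1. *Let $y$ be square integrable and pairwise signed. Let $(U_j,U_j')$, $j=1,\dots,d$, be independent n.q.d. pairs with uniform marginals. Then*

$$\operatorname{Cov}[y(\mathbf U),y(\mathbf U')]\ge\sum_j\operatorname{Cov}[y_j(U_j),y_j(U_j')].$$

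*Proof.* Averaging $y$ over the cubes of a dyadic grid of mesh $1/N$ preserves the signs of its mixed differences. These averages converge to $y$ in mean square, and both sides of the inequality are continuous under such convergence. We may therefore assume that $y$ is constant on the cubes.

For $I\subseteq\{1,\dots,d\}$, let $y_I$ be $y$ with the coordinates outside $I$ integrated out. Put $\gamma(I)=\operatorname{Cov}[y_I(\mathbf U),y_I(\mathbf U')]$. For distinct $i,j\notin I$, write $Ii$ for $I\cup\{i\}$, and define $\omega$ by

$$y_{Iij}=y_I+(y_{Ii}-y_I)+(y_{Ij}-y_I)+\omega.$$

For any two different terms on the right, there is a coordinate, $i$ or $j$, in which one integrates to zero and the other is constant. The two terms are therefore uncorrelated when one is evaluated at $\mathbf U$ and the other at $\mathbf U'$. It follows that

$$\gamma(Iij)-\gamma(Ii)-\gamma(Ij)+\gamma(I)=E[\omega(\mathbf U)\omega(\mathbf U')].\tag{6}$$

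Put $\eta_a(u)=1_{\{u\le a/N\}}-a/N$. Since $\omega$ integrates to zero in each of $u_i$ and $u_j$, summation by parts gives

$$\omega(\mathbf u)=\sum_{a,b=1}^{N-1}\Delta_{ab}(\mathbf u_I)\,\eta_a(u_i)\,\eta_b(u_j),$$

where $\Delta_{ab}$ is the mixed difference of $y_{Iij}$ across the grid point $(a/N,b/N)$. The right side of (6) is thus a sum of terms

$$E[\Delta_{ab}(\mathbf U_I)\Delta_{a'b'}(\mathbf U'_I)]\;E[\eta_a(U_i)\eta_{a'}(U_i')]\;E[\eta_b(U_j)\eta_{b'}(U_j')].$$

The first factor is nonnegative because all the $\Delta_{ab}$ have one sign. The other two are nonpositive by the n.q.d. property.

So (6) is nonnegative, and $\gamma(Ij)-\gamma(I)$ is nondecreasing in $I$. Since $\gamma(\emptyset)=0$, this increment is at least $\gamma(\{j\})$. Summing over $j$ with $I=\{1,\dots,j-1\}$ proves the lemma. ∎

Lemma 1 applies to two runs in a block, since independent pairs are also n.q.d. With (1), it gives

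$$\sigma^2_{\rm CI}-\sigma^2_{\rm LH}\ge\sum_j\Big\{\operatorname{Var}[y_j(U_j)]+(k-1)\operatorname{Cov}[y_j(U_j),y_j(U_j')]\Big\}.$$

The $j$th summand is $k$ times the variance of the block average of $y_j$, so it is nonnegative. ∎

### A.2 Proof of Proposition 2

Take the subdivision in Result 2. Add a path from the source to its first node and a path from its last node to the sink. By acyclicity, the resulting subnetwork $H$ has exactly three source-to-sink paths.

In each of the five branches, give one arc the corresponding duration from Example 1. Give every other arc of the network duration zero. These durations total at most $8$.

Now number the nodes $1,\dots,\nu$ in topological order, and add $8(b-a)$ to each arc $(a,b)$ of $H$. A source-to-sink path in $H$ gains $8(\nu-1)$. Any other path gains at most $8(\nu-2)$, so its length is at most $8(\nu-1)$.

The completion time is therefore $8(\nu-1)$ plus that of Example 1. With $t=8(\nu-1)+5$, we obtain $\sigma^2_{\rm AV}=0$ and $\sigma^2_{\rm LH}=2/27$. ∎

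### A.3 Proof of Proposition 4

We first need a scalar estimate. The function $\mu=\varphi/\Phi$ is decreasing and convex (Sampford 1953), with $\mu(0)=\sqrt{2/\pi}$ and $\mu(\infty)=0$. The function

$$v(u)=1+\mu'(u)=1-\mu(u)[u+\mu(u)]$$

is the variance of a standard normal variate conditioned to lie below $u$. It is positive and increases to $1$. Also, $u+\mu(u)$ increases from $0$ to $\infty$.

For $\tau>0$, define

$$K_\tau(\lambda)=\lambda^2/2+\ln\Phi(\tau-\lambda),\qquad \ell(\tau)=\min_\lambda K_\tau(\lambda).$$

We have $K_\tau'(\lambda)=\lambda-\mu(\tau-\lambda)$ and $K_\tau''(\lambda)=v(\tau-\lambda)>0$. If $\tau=u+\mu(u)$, the minimum is therefore attained at $\lambda=\mu(u)$, and

$$\ell(\tau)=\mu(u)^2/2+\ln\Phi(u).\tag{7}$$

Strict convexity also gives $K_\tau(\lambda)\to\infty$ as $\lambda\to\infty$.

LEMMA 2. *If $\tau=u+\mu(u)$, then*

$$e^{2\ell(\tau)}/\Phi(\tau)^2\ge1-C\mu(\tau)^2$$

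*both for $C=1/v(u)$ and for $C=2$.*

*Proof.* On $[0,\mu(u)]$ we have $K_\tau''\ge v(u)$. Since $K_\tau(0)=\ln\Phi(\tau)$ and $K_\tau'(0)=-\mu(\tau)$, Taylor's theorem gives

$$\ell(\tau)\ge\ln\Phi(\tau)-\frac{\mu(\tau)^2}{2v(u)}.$$

The first claim follows from $e^{-x}\ge1-x$.

Since $v(0.6)>0.51$, the second claim follows for $u\ge0.6$. For $u\le-7$ we have $\tau<0.138$ and $\mu(\tau)>0.71$, so its right side is negative.

For $-7\le u\le0.6$, we must show that $\ell\ge\kappa$, where

$$\kappa=\ln\Phi+\tfrac12\ln(1-2\mu^2),\qquad \kappa'(\tau)=\frac{\varphi(\Phi+2\tau\varphi)}{\Phi^2-2\varphi^2},$$

and we set $\kappa=-\infty$ where $2\mu^2\ge1$. The function $\kappa$ is concave because $\ln\Phi$ is concave and $\mu^2$ is convex. The function $\ell$ is concave because it is a minimum of concave functions of $\tau$.

On any interval, it is therefore enough to find a tangent to $\kappa$ that lies below $\ell$ at both endpoints. Table 1 gives such tangents on six intervals covering the remaining range. Its entries are rounded evaluations of (7), $\kappa$, and $\kappa'$, and every endpoint margin exceeds $0.003$. ∎

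Table 1: Tangents to $\kappa$ at the points $s$

| $u$ at ends | $\tau$ at ends | $s$ | $\kappa(s)$ | $\kappa'(s)$ | Tangent at ends | $\ell$ at ends |
|---|---|---|---|---|---|---|
| −7, −3 | 0.1375, 0.2831 | 0.25 | −1.4115 | 5.154 | −1.991, −1.241 | −1.912, −1.218 |
| −3, −2 | 0.2831, 0.3732 | 0.35 | −1.0440 | 2.723 | −1.226, −0.981 | −1.218, −0.967 |
| −2, −1.4 | 0.3732, 0.4541 | 0.40 | −0.9215 | 2.210 | −0.981, −0.802 | −0.967, −0.798 |
| −1.4, −0.7 | 0.4541, 0.5905 | 0.50 | −0.7344 | 1.596 | −0.808, −0.590 | −0.798, −0.586 |
| −0.7, 0 | 0.5905, 0.7979 | 0.70 | −0.4843 | 0.983 | −0.592, −0.388 | −0.586, −0.375 |
| 0, 0.6 | 0.7979, 1.0591 | 0.90 | −0.3230 | 0.657 | −0.390, −0.218 | −0.375, −0.215 |

We now prove the proposition. If $m\ge\sqrt{2/\pi}$, the right side of (5) is negative. If $m=0$, Result 4 applies directly. Otherwise, choose $\tau>0$ with $\mu(\tau)=m$, and put

$$\Lambda(\mathbf a)=E[f(\mathbf X)e^{\mathbf a\cdot\mathbf X}].$$

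*Step 1: comparison with a half-line.* We claim that

$$\Lambda(\mathbf a)\ge\theta\,e^{K_\tau(\|\mathbf a\|)}/\Phi(\tau)\quad\text{for all }\mathbf a\ge\mathbf 0.\tag{8}$$

We use the sign-change method of Karlin and Novikoff (1963). Write $\mathbf a=\lambda\mathbf e$, where $\lambda\ge0$ and $\mathbf e\ge\mathbf0$ is a unit vector. Let

$$h(s)=\theta^{-1}E[f(\mathbf X)\mid\mathbf e\cdot\mathbf X=s],\qquad h_0(s)=1_{\{s\le\tau\}}/\Phi(\tau).$$

Both $h\varphi$ and $h_0\varphi$ are probability densities. The first has mean at least $-m$, and the second has mean exactly $-m$.

Because $\mathbf e\ge\mathbf 0$, the function $h$ is nonincreasing. Hence there is $\beta\in[-\infty,\tau]$ such that $h-h_0$ is nonpositive on $(\beta,\tau)$ and nonnegative outside $[\beta,\tau]$.

Let $p(s)$ be the line meeting $e^{\lambda s}$ at $\beta$ and $\tau$. If $\beta=\tau$, take the tangent; if $\beta=-\infty$, take the constant $e^{\lambda\tau}$. This line has nonnegative slope, and $e^{\lambda s}-p(s)$ has the same sign pattern as $h-h_0$. Thus

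$$\int(h-h_0)e^{\lambda s}\varphi\,ds\ge\int(h-h_0)\,p\,\varphi\,ds\ge0.$$

Since $\int h_0e^{\lambda s}\varphi\,ds=e^{K_\tau(\lambda)}/\Phi(\tau)$, this proves (8).

*Step 2: centering.* By (8), the smooth function $\Lambda$ tends to infinity as $\|\mathbf a\|\to\infty$ in the nonnegative orthant. It therefore attains its minimum over the orthant at some $\mathbf a$.

If $a_j>0$, then $\partial_j\Lambda(\mathbf a)=0$. If $a_j=0$, minimality gives $\partial_j\Lambda(\mathbf a)\ge0$. In that case, however, $f(\mathbf x)e^{\mathbf a\cdot\mathbf x}$ is nonincreasing in $x_j$, so

$$\partial_j\Lambda(\mathbf a)=E[X_jf(\mathbf X)e^{\mathbf a\cdot\mathbf X}]\le0.$$

The gradient therefore vanishes. Hence the log-concave function $g(\mathbf x)=f(\mathbf x)e^{\mathbf a\cdot\mathbf x}$ satisfies $E[\mathbf Xg(\mathbf X)]=\mathbf0$.

*Step 3: correlation.* The exponential factors cancel in an antithetic product. Result 4, applied to $g(\mathbf x)$ and $g(-\mathbf x)$, and then (8) give

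$$E[f(\mathbf X)f(-\mathbf X)]=E[g(\mathbf X)g(-\mathbf X)]\ge\Lambda(\mathbf a)^2\ge\theta^2\frac{e^{2\ell(\tau)}}{\Phi(\tau)^2}.\tag{9}$$

The last quantity is positive, and by Lemma 2 it is at least $\theta^2(1-2m^2)$. ∎

### A.4 Proof of Proposition 5

We may assume that $\theta>0$. Under (3), $f$ is nonincreasing and is the indicator of a closed convex set, so Proposition 4 applies. We have

$$S_{\rm AV}=\theta^2-E[f(\mathbf X)f(-\mathbf X)],$$

and $\theta^2m^2\le S_{\rm LH}$ by (2). Part (a) now follows from (5).

In (b), regard $T$ as a function of the normal scores. Convexity gives $T(\mathbf x)+T(-\mathbf x)\ge2T(\mathbf 0)>2t$, so $f(\mathbf x)f(-\mathbf x)=0$ for all $\mathbf x$. Proposition 4 then forces $m^2\ge2/\pi$. Hence $S_{\rm AV}=\theta^2\le(\pi/2)\theta^2m^2$.

For (c), fix $u$ and put $m_0=\mu[u+\mu(u)]$. If $0<m\le m_0$, then (9), Lemma 2, and the monotonicity of $v$ give $S_{\rm AV}\le\theta^2m^2/v(u)$. The same bound holds for $m=0$ by Result 4. If $m>m_0$, we use $S_{\rm AV}\le(1-\theta)^2$, which follows from $[1-f(\mathbf x)][1-f(-\mathbf x)]\ge0$. In all cases,

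$$S_{\rm AV}\le\max\left\{\frac1{v(u)},\ \Big(\frac{1-\theta}{\theta m_0}\Big)^2\right\}S_{\rm LH}.$$

For $u=2$ we have $v(u)>0.886$ and $m_0>0.0492$, so the maximum is below $1.15$ when $\theta\ge0.95$. Letting $\theta\to1$ and then $u\to\infty$ proves the last assertion. ∎

### A.5 Proof of Proposition 6

The response $Z$ is obtained by integrating out the coordinates outside $J$. This preserves the mean, the signs of mixed differences, convexity, monotonicity, and the range $[0,1]$. For on-time responses it also preserves upper semicontinuity, by Fatou's lemma, and log-concavity, since marginals of log-concave functions are log-concave (Prékopa 1973). The proofs of the listed propositions use only these properties.

Finally, $\sigma^2_{\rm LH}$ is the mean square of the residual $Y-\theta-\sum_j[y_j(U_j)-\theta]$. The corresponding residual of $Z$ is a conditional expectation of this one. Hence CE combined with LHS dominates LHS, which dominates AV under either hypothesis. ∎
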